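\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spann}{span}

\title{A partition theorem for positive spanning sets\\ and the maximal cosine measure over all norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hare, Jarry-Bolduc and Planiden conjectured that a positive basis of $\R^n$ with $n+k$ vectors and maximal cosine measure splits into $k$ orthogonal regular simplices of nearly equal dimensions. We show that a splitting into $k$ simplices is present in every positive spanning set: its vectors can be partitioned into $k$ simplices, each of which is an affine retract of the convex hull of the whole set. This solves the affine-invariant form of the problem for all sizes. The largest cosine measure over all sets and all norms is exactly $1/\lceil n/k\rceil$. The attainable upper bounds on the costs of reversing the individual vectors are described by a bin-packing condition, and the total cost is minimized only by linear images of the conjectured bases. These results make two asymmetry estimates of Gluskin and Litvak exact. For the Euclidean norm, we prove the conjecture on an open class containing all positive bases with zero critical vectors, so the conjectured bases are strict local maximizers in every dimension and size. The global Euclidean conjecture is not settled here.
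\end{abstract}

\noindent\textbf{Keywords:} Positive basis $\cdot$ Positive spanning set $\cdot$ Cosine measure $\cdot$ Minkowski asymmetry $\cdot$ Derivative-free optimization

\section{Introduction}\label{sec:intro}

A finite set of vectors positively spans $\R^n$ if every point is a nonnegative combination of its elements. The inclusion-minimal such sets are the positive bases of Davis \cite{Davis}, and they have $n+k$ elements with $1\le k\le n$. Romanowicz \cite{Rom} showed that a positive basis is a union of $k$ minimal positive bases of complementary subspaces, translated by so-called critical vectors. Critical vectors can be arbitrarily long, which makes this description hard to use in extremal problems. This paper gives a decomposition in which the translations are controlled and which applies to every positive spanning set.

In derivative-free optimization, positive spanning sets supply the poll directions of direct search methods. The convergence bounds of these methods improve with the \emph{cosine measure} of the set \cite{KLT}, so one would like to know the best set of each size. N{\ae}vdal \cite{Nae} found the best positive bases for $k=1$ and $k=n$. Hare, Jarry-Bolduc and Planiden \cite{HJP} studied the intermediate sizes. They singled out the class $\Omega$ of positive bases with zero critical vectors, and optimized over the subclass in which the subspaces are orthogonal. The optimum there consists of regular simplices whose dimensions differ by at most one. They proved it optimal over $\Omega$ in $\R^3$, and conjectured that in an optimal positive basis the critical vectors always vanish and the subspaces are always orthogonal.

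The same configuration appears in a conjecture of B\"or\"oczky and Wintsche \cite{BW} on coverings of the sphere by equal caps, where all sets of $n+k$ unit vectors compete. They proved the case $k=2$. Ivanov \cite{Iva} recently proved the case $k=n$ and gave bounds for the other sizes.

The cosine measure makes sense for any norm. Allowing the norm to vary leads to the question of how close to centrally symmetric a polytope with $n+k$ vertices can be. Gluskin and Litvak proved that its Minkowski asymmetry is at least $n/k$, which is sharp up to rounding \cite{GL02}. They later bounded an averaged asymmetry from below by a quantity of the same order \cite{GL08}. An exact answer to any of these questions must account for the fact that $k$ simplices have integer dimensions, although a general competitor comes with no division into simplices.

Our main result, Theorem~\ref{thm:partition}, supplies such a division for every competitor. From it we obtain the following, for all $n$ and all $1\le k\le n$.
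\begin{itemize}
\item A complete description of the attainable bounds on the reversal costs of the vectors, and a numerical characterization of $\Omega$ (Theorem~\ref{thm:packing} and Proposition~\ref{prop:omega}).
\item The exact minimum of the averaged asymmetry, and of its analogue for every increasing convex function of the costs. All minimizers are positive bases with zero critical vectors and balanced dimensions (Theorem~\ref{thm:convex}).
\item The exact maximum of the cosine measure over all norms, and the exact minimum of the Minkowski asymmetry (Theorem~\ref{thm:norms}).
\end{itemize}
A separate martingale argument proves the Euclidean conjecture for all sets whose convex hull has the facet structure found in $\Omega$ (Theorem~\ref{thm:euclid}). This falls short of the full conjecture of \cite{HJP}.

Section~\ref{sec:prel} contains the definitions and background. Section~\ref{sec:main} proves the partition theorem, and then treats arbitrary norms and the Euclidean norm in turn. Section~\ref{sec:conc} discusses what remains open.

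\section{Preliminaries}\label{sec:prel}

Throughout, $\D=[d_1\ \cdots\ d_s]$ is a list of non-zero vectors that positively spans $\R^n$, also regarded as an $n\times s$ matrix, and $k=s-n$. Positive spanning means that the origin is interior to $P=\conv\D$. A \emph{dependency} is a vector in $\ker\D$, a space of dimension $k$. The Euclidean norm is written $|\cdot|$. Vectors have unit length only where this is stated.

\begin{definition}[Cosine measure]
For a norm $N$ on $\R^n$ with unit ball $B_N$ and dual norm $N^*$, put
\[
\cm_N(\D)=\min_{N^*(u)=1}\ \max_{1\le a\le s}\frac{u^\top d_a}{N(d_a)}.
\]
For the Euclidean norm we write $\cm(\D)$.
\end{definition}

The following reformulations are standard. For the second one, see \cite[Theorem 3.2]{HS}.

\begin{lemma}\label{lem:cm}
If $N(d_a)=1$ for all $a$, then $\cm_N(\D)=\max\{\rho:\rho B_N\subseteq P\}$. If $|d_a|=1$ for all $a$, then $1/\cm(\D)=\max\{|x|:\D^\top x\le\one\}$.
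\end{lemma}
\begin{proof}
The inclusion $\rho B_N\subseteq P$ holds if and only if $\rho N^*(u)\le\max_a u^\top d_a$ for all $u$. The second statement follows from the substitution $x=u/\max_a u^\top d_a$.
\end{proof}

\begin{definition}[Reversal cost]
The \emph{reversal cost} of $d_a$ is
\[
r_a=\min\Big\{\sum_b\alpha_b:\ \alpha\ge0,\ \sum_b\alpha_bd_b=-d_a\Big\}
=\min\{r>0:-d_a\in rP\}.
\]
\end{definition}

Thus $r_a$ is the least total step length with which a unit step along $d_a$ can be undone using the directions in $\D$. Invertible linear maps do not change the costs. The number $\max_ar_a$ is the least $r$ with $-P\subseteq rP$, and its minimum over all choices of origin inside $P$ is the \emph{Minkowski asymmetry} of $P$. The mean of the $r_a$ is the averaged asymmetry of \cite{GL08}.

\begin{definition}[The class $\Omega$ \cite{HJP}]
The list $\D$ is in $\Omega$ if its indices can be partitioned into blocks $I_1,\dots,I_k$ whose vectors span subspaces $L_1,\dots,L_k$ such that $\R^n=L_1\oplus\dots\oplus L_k$, $\dim L_i=|I_i|-1\ge1$, and
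\[
\sum_{a\in I_i}q_ad_a=0,\qquad \sum_{a\in I_i}q_a=1\qquad(1\le i\le k)
\]
for some weights $q_a>0$.
\end{definition}

\begin{lemma}\label{lem:omega}
If $\D\in\Omega$, then $r_a=1/q_a-1$ for every $a$.
\end{lemma}
\begin{proof}
The restrictions $q^{(i)}$ of $q$ to the blocks form a basis of $\ker\D$. Let $a\in I_i$. A vector $\alpha\ge0$ represents $-d_a$ exactly when $e_a+\alpha=\sum_l\beta_lq^{(l)}$ with $\beta\ge0$ and $\beta_iq_a\ge1$. Then $1+\sum_b\alpha_b=\sum_l\beta_l$, whose minimum is $1/q_a$.
\end{proof}

\begin{definition}[The balanced basis]
For $1\le k\le n$, let $m_1,\dots,m_k$ be integers that sum to $n$ and differ by at most one. The \emph{balanced basis} $\D^*_{n,k}$ consists of the vertices of $k$ regular simplices of dimensions $m_1,\dots,m_k$, centred at the origin, inscribed in the unit sphere and lying in pairwise orthogonal subspaces.
\end{definition}

This is the conjectured optimum of \cite{HJP}. Its Euclidean cosine measure is $(\sum_im_i^2)^{-1/2}$. By Lemma~\ref{lem:omega}, every vector in its $i$th block has reversal cost $m_i$.

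We also use the following facts about finite Markov chains \cite{Sen}.

\begin{lemma}\label{lem:markov}
The eigenvalues of a stochastic matrix have modulus at most $1$. The algebraic multiplicity of the eigenvalue $1$ is the number of closed communicating classes. The principal submatrix on the remaining (transient) states has spectral radius less than $1$, and its eigenvalues are eigenvalues of the whole matrix.
\end{lemma}

\section{Main Results}\label{sec:main}

The partition theorem concerns affine geometry only, so we state it without reference to the origin. Its proof applies the maximal determinant argument behind Auerbach's lemma \cite{Tay} to the differences of the points.

\begin{theorem}[Partition into retracts]\label{thm:partition}
Let $d_1,\dots,d_{n+k}$ affinely span $\R^n$, and let $P$ be their convex hull. There are a partition of the indices into non-empty blocks $I_1,\dots,I_k$ and affine functions $\lambda_1,\dots,\lambda_{n+k}$ on $\R^n$ with the following properties.
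\begin{enumerate}
\item[(i)] The subspace $L_i=\spann\{d_a-d_b:a,b\in I_i\}$ has dimension $|I_i|-1$, and $\R^n=L_1\oplus\dots\oplus L_k$.
\item[(ii)] For each $i$, $\sum_{a\in I_i}\lambda_a\equiv1$, and $\lambda_a(d_b)=\delta_{ab}$ for $a,b\in I_i$.
\item[(iii)] Every $\lambda_a$ is nonnegative on $P$.
\item[(iv)] If $\pi_i$ is the projection onto $L_i$ along the other summands, then $\pi_i(P)$ is the simplex with vertices $\pi_i(d_a)$, $a\in I_i$.
\end{enumerate}
In particular, $x\mapsto\sum_{a\in I_i}\lambda_a(x)d_a$ is an affine retraction of $P$ onto the simplex $\conv\{d_a:a\in I_i\}$.
\end{theorem}

\begin{proof}
Choose $n$ differences $d_a-d_b$ whose determinant has the largest possible absolute value $\Delta$. The points affinely span $\R^n$, so $\Delta>0$. Regard the chosen differences as the edges of a graph on the $n+k$ indices. A cycle would make them linearly dependent. Hence the graph is a forest with $n$ edges, and it has exactly $k$ components $I_1,\dots,I_k$. The edges in $I_i$ form a basis of $L_i$, which proves (i).

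The projection $\pi_i$ fixes differences within $I_i$. Therefore the points $\pi_i(d_a)$, $a\in I_i$, are the vertices of a full-dimensional simplex in $L_i$. For $a\in I_i$, let $\lambda_a(x)$ be the barycentric coordinate of $\pi_i(x)$ at the vertex $\pi_i(d_a)$. Then (ii) holds, and (iv) is equivalent to (iii).

It remains to show that $\lambda_a(d_c)\ge0$ for $a\in I_i$ and $c\notin I_i$. If $I_i=\{a\}$, then $\lambda_a\equiv1$. Otherwise, choose $b\in I_i\setminus\{a\}$ and replace the tree on $I_i$ by the star with centre $b$. The edge vectors of either tree are integer combinations of those of the other, so the absolute determinant is still $\Delta$.

The linear part of $\lambda_a$ takes the value $1$ on $d_a-d_b$ and vanishes on the other $n-1$ vectors of this basis. It is therefore the coordinate functional of $d_a-d_b$. Replacing $d_a-d_b$ by $d_a-d_c$ multiplies the determinant by
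\[
\lambda_a(d_a)-\lambda_a(d_c)=1-\lambda_a(d_c).
\]
The maximality of $\Delta$ gives $|1-\lambda_a(d_c)|\le1$, and hence $\lambda_a(d_c)\ge0$.
\end{proof}

Suppose now that the origin is interior to $P$. Then $q_a=\lambda_a(0)$ is positive and $\sum_{a\in I_i}q_a\pi_i(d_a)=0$. So the projected block is a minimal positive basis of $L_i$ whenever $L_i\ne\{0\}$. Moreover,
\[
d_a=\pi_i(d_a)+c_i\quad(a\in I_i),\qquad\text{where } c_i=\sum_{a\in I_i}q_ad_a.
\]
This has the form of Romanowicz's decomposition. The additional information is that, for each $l\ne i$, the component of $c_i$ in $L_l$ lies inside the $l$th projected simplex.

\begin{example}\label{ex:one}
Consider the following positive basis from \cite{HJP}:
\[
\D=\begin{bmatrix}1&-\frac12&-\frac12&-1&-1\\[2pt]0&\frac{\sqrt3}2&-\frac{\sqrt3}2&0&0\\[2pt]0&0&0&1&-1\end{bmatrix}.
\]
It is decomposed there into the blocks $\{1,2,3\}$ and $\{4,5\}$, with critical vector $(-1,0,0)^\top$. That vector lies outside the triangle $\conv\{d_1,d_2,d_3\}$, so (iv) fails for this partition. The partition $\{1,4,5\}$, $\{2,3\}$ satisfies (i)--(iv), since the translation $(-\frac12,0,0)^\top$ lies in $\conv\{d_1,d_4,d_5\}$.
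\end{example}

\subsection{Optimality over all norms}

We first determine which bounds on the reversal costs can be met by a set of a given size.

\begin{theorem}[Attainable reversal costs]\label{thm:packing}
Let $n,k\ge1$ and $t_1,\dots,t_{n+k}>0$. There is a positive spanning set of $n+k$ vectors in $\R^n$ with $r_a\le t_a$ for all $a$ if and only if the indices can be partitioned into non-empty blocks $I_1,\dots,I_k$ such that
\begin{equation}\label{eq:pack}
\sum_{a\in I_i}\frac1{1+t_a}\le1\qquad(1\le i\le k).
\end{equation}
\end{theorem}

\begin{proof}
Given such a set, take the partition of Theorem~\ref{thm:partition} and put $q_a=\lambda_a(0)$. The point $-d_a/r_a$ lies in $P$, so
\[
0\le\lambda_a(-d_a/r_a)=q_a-\frac{1-q_a}{r_a}.
\]
Hence $q_a\ge1/(1+r_a)\ge1/(1+t_a)$. The $q_a$ sum to $1$ on each block, which gives \eqref{eq:pack}.

Conversely, suppose \eqref{eq:pack} holds. Choose $q_a\ge1/(1+t_a)$ summing to $1$ on each block, and write $\R^n=\bigoplus_iL_i$ with $\dim L_i=|I_i|-1$. For each block with at least two elements, take the vertices of a simplex in $L_i$ in which the origin has barycentric coordinates $q_a$. These vectors form a member of $\Omega$, and their costs are $1/q_a-1\le t_a$ by Lemma~\ref{lem:omega}. For each singleton block $\{a\}$, add a new non-zero vector short enough to have cost at most $t_a$. Adding vectors does not increase any cost.
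\end{proof}

In Example~\ref{ex:one} the costs are $1,2,2,3,3$. The blocks $\{1,4,5\}$ and $\{2,3\}$ give the sums $1$ and $2/3$, whereas $\{1,2,3\}$ gives $7/6$.

Next we identify the sets for which every block attains equality. The trace argument below is in the spirit of the rank estimates of Gluskin and Litvak \cite{GL02,GL08}.

\begin{proposition}[Characterization of $\Omega$]\label{prop:omega}
Every positive spanning set satisfies $\sum_a1/(1+r_a)\le k$, with equality if and only if it belongs to $\Omega$.
\end{proposition}

\begin{proof}
The inequality follows from Theorem~\ref{thm:packing} with $t_a=r_a$. Equality on $\Omega$ follows from Lemma~\ref{lem:omega}.

Suppose that equality holds. Write $-d_a=\sum_b\alpha_{ab}d_b$ with $\alpha_{ab}\ge0$ and $\sum_b\alpha_{ab}=r_a$, and set
\[
M_{ab}=\frac{\delta_{ab}+\alpha_{ab}}{1+r_a}.
\]
The matrix $M$ is stochastic, its diagonal is positive, and its trace is at least $k$. Its rows are dependencies, so it has rank at most $k$, and hence at most $k$ non-zero eigenvalues. By Lemma~\ref{lem:markov}, it has the eigenvalue $1$ exactly $k$ times and no other non-zero eigenvalue. So there are $k$ closed classes $C_1,\dots,C_k$. The submatrix on the transient states has only zero eigenvalues, and hence trace zero. Since the diagonal of $M$ is positive, there are no transient states.

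The sum of the rows indexed by $C_i$ is a nonnegative dependency with support exactly $C_i$. These $k$ dependencies form a basis of $\ker\D$. Consequently the vectors indexed by $C_i$ have a single dependency up to scale, and span a space of dimension $|C_i|-1$. This dimension is positive because the vectors are non-zero. The $k$ spaces span $\R^n$ and their dimensions sum to $n$, so their sum is direct. Thus $\D\in\Omega$.
\end{proof}

We can now prove the affine-invariant form of the conjecture of \cite{HJP}. The competitors are not assumed to be positive bases.

\begin{theorem}[Optimality of the balanced basis]\label{thm:convex}
Let $1\le k\le n$, and let $\varphi:[0,\infty)\to\R$ be convex and strictly increasing. Every positive spanning set $\D$ of $n+k$ vectors in $\R^n$ satisfies
\[
\sum_{a=1}^{n+k}\varphi(r_a)\ \ge\ \sum_{i=1}^k(m_i+1)\varphi(m_i).
\]
Equality holds if and only if $\D$ is, up to order, the image of $\D^*_{n,k}$ under an invertible linear map. In particular, the minimum of $\sum_ar_a$ is $n+\sum_im_i^2$.
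\end{theorem}

\begin{proof}
Take any partition satisfying \eqref{eq:pack} with $t_a=r_a$, and put $\mu_i=|I_i|-1$, so that $\sum_i\mu_i=n$. By \eqref{eq:pack} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{a\in I_i}(1+r_a)\ \ge\ \sum_{a\in I_i}(1+r_a)\sum_{a\in I_i}\frac1{1+r_a}\ \ge\ (\mu_i+1)^2.
\end{equation}
The mean cost on $I_i$ is therefore at least $\mu_i$. By Jensen's inequality, $\sum_{a\in I_i}\varphi(r_a)\ge g(\mu_i)$, where $g(\mu)=(\mu+1)\varphi(\mu)$. For integers $\mu\ge1$, the second difference $g(\mu+1)-2g(\mu)+g(\mu-1)$ equals
\[
(\mu+1)\big(\varphi(\mu+1)-2\varphi(\mu)+\varphi(\mu-1)\big)+\varphi(\mu+1)-\varphi(\mu-1)>0.
\]
Hence, among nonnegative integers with sum $n$, the quantity $\sum_ig(\mu_i)$ is least exactly when the $\mu_i$ differ by at most one. This proves the inequality.

If equality holds, then both inequalities in \eqref{eq:cs} are equalities for every $i$. So $\sum_a1/(1+r_a)=k$, and $\D\in\Omega$ by Proposition~\ref{prop:omega}. By Lemma~\ref{lem:omega}, the partition in the definition of $\Omega$ satisfies \eqref{eq:pack}, so the argument above applies to it as well. Its dimensions are therefore balanced, and equality in \eqref{eq:cs} makes $r_a$, and hence $q_a$, constant on each block. Thus the blocks are simplices with centroid $0$ in complementary subspaces of dimensions $m_1,\dots,m_k$. Such a set is an invertible linear image of $\D^*_{n,k}$. The converse follows from Lemma~\ref{lem:omega}.
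\end{proof}

\begin{theorem}[Maximal cosine measure over all norms]\label{thm:norms}
Let $1\le k\le n$.
\begin{enumerate}
\item[(i)] For every norm $N$ on $\R^n$ and every positive spanning set $\D$ of size $n+k$,
\[
\cm_N(\D)\le\frac1{\lceil n/k\rceil}.
\]
\item[(ii)] Every $n$-dimensional polytope with $n+k$ vertices has Minkowski asymmetry at least $\lceil n/k\rceil$.
\item[(iii)] If $B_N\subseteq\conv\{d_1,\dots,d_{n+k}\}$ with all $d_a\ne0$, then $\sum_aN(d_a)\ge n+\sum_im_i^2$.
\end{enumerate}
Each bound is attained by $\D^*_{n,k}$, with a suitable norm in (i) and in (iii).
\end{theorem}

\begin{proof}
Put $m=\lceil n/k\rceil$. In the preceding proof, some integer $\mu_i$ is at least $m$. By \eqref{eq:cs}, every positive spanning set of size $n+k$ satisfies
\begin{equation}\label{eq:max}
\max_ar_a\ge m.
\end{equation}
Applying this with each interior point of a polytope as the origin proves (ii).

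For (i), rescale so that $N(d_a)=1$ for all $a$. Then $-\cm_N(\D)\,d_a\in P$ by Lemma~\ref{lem:cm}, so $r_a\le1/\cm_N(\D)$, and \eqref{eq:max} applies. For (iii), the point $-d_a/N(d_a)$ lies in $P$. So $r_a\le N(d_a)$, and Theorem~\ref{thm:convex} applies.

Now let $P=\conv\D^*_{n,k}$. Its largest reversal cost is $m$, so $-P\subseteq mP$ and (ii) is attained. For (i), take $B_N=\conv(P\cup-P)$. This body contains the $d_a$ and lies in the Euclidean unit ball, so $N(d_a)=1$. Also $B_N\subseteq mP$, so the cosine measure is $1/m$. For (iii), take $B_N=P\cap-P$. Then $N(d_a)=\max\{1,r_a\}=m_i$ on the $i$th block.
\end{proof}

Bound (i) can also be attained in a classical norm, at sizes where it is strictly smaller than $k/n$.

\begin{example}
Let $N$ be the $\ell_1$ norm and let $2k<n\le3k$. Consider the sets
\[
\frac13\begin{bmatrix}3&-1&-1\\0&2&-2\end{bmatrix},\qquad
\frac13\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.
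\]
Each consists of $\ell_1$ unit vectors, and each has all the points $\pm e_j/3$ of its space in its convex hull. Place $3k-n$ copies of the first and $n-2k$ copies of the second on disjoint sets of coordinates. The result is a positive basis of size $n+k$ whose convex hull contains $B_N/3$. By Theorem~\ref{thm:norms}, the maximal $\ell_1$ cosine measure is exactly $1/3$ for all these sizes.
\end{example}

\subsection{Optimality in the Euclidean norm}

Given a partition of the indices, a \emph{transversal} is a set containing exactly one index from each block.

\begin{definition}[Product type]\label{def:type}
A positive spanning set $\D$ has \emph{product type} $(\mu_1,\dots,\mu_k)$ if its indices can be partitioned into blocks with $|I_i|=\mu_i+1\ge2$ so that the following holds for every transversal $J$. The vectors $d_a$, $a\notin J$, form a basis of $\R^n$, and the point $x_J$ defined by $d_a^\top x_J=1$ for $a\notin J$ satisfies $d_a^\top x_J<1$ for $a\in J$.
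\end{definition}

Geometrically, the complement of each transversal is the set of points of $\D$ on a facet of $P$. Every member of $\Omega$ has product type, since there $d_a^\top x_J=1-1/q_a<0$ for $a\in J$. A sign condition of this kind is used in \cite{HJP} to simplify the computation of the cosine measure. Unlike membership in $\Omega$, product type is preserved by all sufficiently small perturbations of the vectors.

\begin{theorem}\label{thm:euclid}
If $\D$ consists of unit vectors and has product type $(\mu_1,\dots,\mu_k)$, then
\[
\cm(\D)\le(\mu_1^2+\dots+\mu_k^2)^{-1/2}.
\]
Equality holds if and only if the blocks are regular simplices centred at the origin in pairwise orthogonal subspaces.
\end{theorem}

The proof averages $|x_J|^2$ over the transversals. Ivanov \cite{Iva} also averages over the vertices of the polar polytope, with Gaussian weights. Our weights are determinants, as in the barycentric coordinates of Wachspress and Warren \cite{War}.

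\begin{proof}
\emph{Step 1: a distribution on transversals.} Let $G=[g_1\ \cdots\ g_s]$ be a $k\times s$ matrix whose rows form a basis of $\ker\D$. Put $h_i=\sum_{a\in I_i}g_a$ and $b=\sum_ih_i=G\one$. The map $x\mapsto\one-\D^\top x$ is an affine bijection from $\R^n$ onto $\{z:Gz=b\}$.

For a transversal $J=(j_1,\dots,j_k)$ with $j_i\in I_i$, let $z^J=\one-\D^\top x_J$ and $G_J=[g_{j_1}\ \cdots\ g_{j_k}]$. The vector $z^J$ is the only solution of $Gz=b$ that vanishes outside $J$, so $G_J$ is invertible. Cramer's rule gives
\begin{equation}\label{eq:cramer}
z^J_{j_i}\det G_J=\det[g_{j_1}\ \cdots\ g_{j_{i-1}}\ b\ g_{j_{i+1}}\ \cdots\ g_{j_k}].
\end{equation}
The right side does not depend on $j_i$, and $z^J_{j_i}>0$. So changing one index of $J$ preserves the sign of $\det G_J$, and all these determinants have the same sign. After rescaling a row of $G$, they are positive and
\[
\sum_J\det G_J=\det[h_1\ \cdots\ h_k]=1.
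\]
Choose $J$ at random with probability $\det G_J$. For $0\le i\le k$, set
\[
X^i=\E[x_J\mid j_1,\dots,j_i],\qquad Z^i=\one-\D^\top X^i=\E[z^J\mid j_1,\dots,j_i].
\]

\emph{Step 2: the blocks not yet revealed.} Let $H_i=[g_{j_1}\ \cdots\ g_{j_i}\ h_{i+1}\ \cdots\ h_k]$. By multilinearity, $\det H_i$ is the probability of the initial segment $j_1,\dots,j_i$. Fix $l>i$ and $a\in I_l$. Summing \eqref{eq:cramer}, with $l$ in place of $i$, over the completions with $j_l=a$ gives
\[
Z^i_a=\frac{\det(H_i\text{ with column $l$ replaced by }b)}{\det H_i}.
\]
Hence $Z^i$ is constant on each block $I_l$ with $l>i$. For $i=0$ the numerator is $1$, because $b=\sum_lh_l$. So $Z^0=\one$ and $X^0=0$.

\emph{Step 3: one increment.} Condition on $j_1,\dots,j_{i-1}$. Let $t_i>0$ be the common value of $Z^{i-1}$ on $I_i$, and let $q_a>0$ be the conditional probability that $j_i=a$. The coordinate $z^J_a$ vanishes unless $j_i=a$. On the event $j_i=a$ we therefore have $Z^i_a=t_i/q_a$, and so
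\begin{equation}\label{eq:jump}
|X^i-X^{i-1}|\ \ge\ d_a^\top(X^{i-1}-X^i)=t_i\Big(\frac1{q_a}-1\Big).
\end{equation}
Since $\sum_{a\in I_i}q_a=1$, we have $\sum_{a\in I_i}1/q_a\ge(\mu_i+1)^2$. Consequently
\begin{equation}\label{eq:incr}
\E\big[|X^i-X^{i-1}|^2\mid j_1,\dots,j_{i-1}\big]
\ge t_i^2\Big(\sum_{a\in I_i}\frac1{q_a}-2(\mu_i+1)+1\Big)\ge t_i^2\mu_i^2.
\end{equation}

\emph{Step 4: summation.} As $Z^0=\one$, we have $\E t_i=1$, and hence $\E t_i^2\ge1$. Martingale increments are orthogonal, and $\D^\top x_J\le\one$. By Lemma~\ref{lem:cm},
\[
\frac1{\cm(\D)^2}\ \ge\ \E|x_J|^2=\sum_{i=1}^k\E|X^i-X^{i-1}|^2\ \ge\ \sum_{i=1}^k\mu_i^2.
\]

\emph{Step 5: equality.} If equality holds, then \eqref{eq:jump} and \eqref{eq:incr} are equalities for $i=1$, where $t_1=1$. So $q_a=1/(\mu_1+1)$, and $X^1=-\mu_1d_a$ on the event $j_1=a$. From $\E X^1=0$ we obtain $\sum_{a\in I_1}d_a=0$. On the same event, $Z^1_c=1+\mu_1d_c^\top d_a$ for every index $c$. This vanishes for $c\in I_1\setminus\{a\}$, so the first block is a centred regular simplex. Any block may be placed first, so the same is true of every block.

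For $l>1$, Step 2 shows that $d_c^\top d_a$ is the same for all $c\in I_l$. Since $\sum_{c\in I_l}d_c=0$, this common value is zero. Reordering the blocks again gives pairwise orthogonality.

Conversely, for orthogonal centred regular simplices, $\{x:\D^\top x\le\one\}$ is an orthogonal product of regular simplices with inradius $1$ and circumradii $\mu_i$. Its vertices have squared norm $\sum_i\mu_i^2$.
\end{proof}

\begin{corollary}
Let $1\le k\le n$. Up to order and orthogonal transformations, $\D^*_{n,k}$ is the unique maximizer of the cosine measure among sets of $n+k$ unit vectors of product type. In the same sense, it is a strict local maximizer among all sets of $n+k$ unit vectors.
\end{corollary}
\begin{proof}
Subject to $\sum_i\mu_i=n$, the sum $\sum_i\mu_i^2$ is least exactly for balanced dimensions. Every set sufficiently close to $\D^*_{n,k}$ is positively spanning and has product type.
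\end{proof}

We end with a family that any proof for all positive spanning sets must accommodate. It is far from the balanced basis, yet its value of $\cm^{-2}$ exceeds the conjectured minimum by an amount that tends to zero.

\begin{proposition}\label{prop:near}
Let $p\ge5$ with $p\equiv2\pmod3$, and put $n=2p-1$ and $k=p+1$. There is a positive spanning set $\D$ of $n+k$ unit vectors in $\R^n$, with all inner products greater than $-2/3$, such that
\[
0<\frac1{\cm(\D)^2}-\frac1{\cm(\D^*_{n,k})^2}<\frac9{4k}.
\]
By contrast, $\D^*_{n,k}$ contains three pairs of opposite vectors.
\end{proposition}

\begin{proof}
The balanced basis has $p-2$ blocks of dimension $2$ and three of dimension $1$, so $\cm(\D^*_{n,k})^{-2}=4p-5$.

Let $\theta=(2p-1)/(6p)$. Then $3/10\le\theta<1/3$, and $p\theta$ is half an odd integer. On the $n$-dimensional space $\{(u,w)\in\R^p\times\R^p:\sum_iu_i=0\}$, use the Euclidean norm
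\[
\|(u,w)\|^2=\frac{1-1/p}{\theta^2}\sum_iu_i^2+\frac1{1-2\theta}\sum_iw_i^2.
\]
The coordinate functionals $u_i$ and $w_i$ have squared norms $\theta^2$ and $1-2\theta$. Distinct functionals $u_i$ have inner product $-\theta^2/(p-1)$, and all other pairs are orthogonal. Hence the $3p=n+k$ functionals
\[
-\frac{u_i}{\theta},\qquad\frac{u_i+w_i}{1-\theta},\qquad\frac{u_i-w_i}{1-\theta}\qquad(1\le i\le p)
\]
are represented by unit vectors, which form $\D$. Within a triple, the inner products are $-\theta/(1-\theta)>-1/2$ and $2\theta^2/(1-\theta)^2-1\ge-31/49$. Between triples, they have absolute value at most $1/(p-1)$.

With $y_i=u_i+\theta$, the polyhedron $\{x:\D^\top x\le\one\}$ is described by
\[
0\le y_i\le1,\qquad\sum_iy_i=p\theta,\qquad|w_i|\le1-y_i.
\]
It is bounded, so $\D$ is positively spanning. For fixed $y$, the norm is largest when $|w_i|=1-y_i$, and the resulting squared norm is convex in $y$. At each vertex of the range of $y$, one coordinate equals $1/2$ and the others equal $0$ or $1$. There $\sum_iu_i^2=p\theta(1-\theta)-\frac14$ and $\sum_iw_i^2=p(1-\theta)-\frac14$. Lemma~\ref{lem:cm} gives
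\[
\frac1{\cm(\D)^2}=\frac{(p-1)(8p^2-11p-1)}{(2p-1)^2}+\frac{p(8p-1)}{4(p+1)}
=4p-5+\frac9{4(p+1)}-\frac{12p-15}{4(2p-1)^2}.
\]
The claim follows, since $0<(12p-15)(p+1)<9(2p-1)^2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Every positive spanning set of $n+k$ vectors splits into $k$ simplices that are affine retracts of its convex hull (Theorem~\ref{thm:partition}). This turns extremal questions about reversal costs into questions about partitions of an integer. It yields the exact maximum of the cosine measure over all norms and the exact minima of the two asymmetries studied by Gluskin and Litvak. For the total reversal cost, the minimizers have zero critical vectors and balanced dimensions, as Hare, Jarry-Bolduc and Planiden predicted for the cosine measure.

For the Euclidean cosine measure, we proved their conjecture for sets of product type, and hence locally in every dimension and size. Two questions remain. First, must an optimal positive basis have product type? By Theorem~\ref{thm:euclid}, a positive answer would complete the proof of their conjecture. Second, is the same true of an optimal positive spanning set? Proposition~\ref{prop:near} shows that sets far from the balanced basis cannot be excluded by a fixed additive margin in $\cm^{-2}$.

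\end{document}
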